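# Optimal local rates of the Levenberg–Marquardt method with Singular Scaling for large residual nonlinear least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On nonzero residual problems, the local theory of the Levenberg–Marquardt method with Singular Scaling (LMMSS) requires the second-order term $S$ of the Hessian to be small for linear convergence and to vanish for superlinear convergence. We ask how fast the unit-step iteration can be made by the choice of the regularization parameters alone. The answer depends on two numbers: $\rho_0<1$, which measures the negative part of $S$, and $\rho_\infty$, which measures its positive part on the null space of the scaling matrix. For full-rank Jacobians, the best convergence factor is, in the worst case, exactly $\min\{1,\max\{\rho_0,\rho_\infty\}\}$ if one of these numbers is zero, and $1$ otherwise. Moreover, if $S$ is positive definite, however large, the classic method converges $(2^n-1)$-step quadratically when $n$ suitable parameter values are repeated in a palindromic order. The convergence results extend to nonisolated minimizers and rank-deficient Jacobians under an error bound. An example shows that periodic parameters can give superlinear convergence where every constant parameter is unstable.

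## 1 Introduction

We consider the nonlinear least-squares problem
$$\min_{x\in\mathbb R^n}\ \phi(x):=\tfrac12\|F(x)\|^2, \tag{1}$$
with $F:\mathbb R^n\to\mathbb R^m$ of class $C^2$, and the pure LMMSS iteration of Boos, Gonçalves and Bazán [6]:
$$(J_k^TJ_k+\lambda_kL^TL)d_k=-J_k^TF_k,\qquad x_{k+1}=x_k+d_k,\qquad \lambda_k>0. \tag{2}$$
Here $F_k=F(x_k)$, $J_k=J(x_k)$ is the Jacobian, and $L^TL$ may be singular. The choice $L=I$ gives the classic Levenberg–Marquardt method (LMM). We write $X^*$ for the set of stationary points of $\phi$ and
$$H(x):=\nabla^2\phi(x)=J(x)^TJ(x)+S(x),\qquad S(x):=\sum_{i=1}^mF_i(x)\nabla^2F_i(x).$$

For zero residual, quadratic convergence under an error bound was proved in [15, 8] for LMM and in [6] for LMMSS. For nonzero residual, linear convergence of LMM under smallness conditions is found in [7, 5], and the recent complexity analysis [17] also gives linear rates.

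The closest results are those of Behling, Gonçalves and Santos [3] for LMM and of Filippozzi, Boos, Gonçalves and Bazán [9] for LMMSS. They obtain linear convergence if $\|J(x)^TF(z)\|\le\sigma\|x-z\|$ for $z\in X^*$ and a small $\sigma$. They obtain superlinear convergence if the right-hand side can be replaced by $C\|x-z\|^{1+r}$ with $r>0$. Since $J(x)^TF(z)=S(z)(x-z)+o(\|x-z\|)$, the first condition implies $\|S(z)\|\le\sigma$ and the second forces $S(z)=0$.

All these results concern particular rules for $\lambda_k$. We ask instead: *given $F$ and $L$, what is the best local rate that (2) can reach with any sequence of positive parameters?* To our knowledge this has not been studied, even for $L=I$.

We show that the sign of $S$ matters, and that its positive part is harmless outside the null space of $L$. In terms of the numbers $\rho_0$ and $\rho_\infty$ of Definition 1, the results are the following.

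- If $\rho_\infty=0$, which is always the case for LMM, periodic parameters achieve every factor above $\rho_0$. If $\rho_0=0$, they achieve every factor above $\rho_\infty$, under a mild rank condition (Theorem 1).
- Under sign conditions on $S$, with no bound on its size, the convergence can be made $(2^q-1)$-step quadratic, where $q$ is the codimension of $X^*$ (Theorem 2).
- The factors of Theorem 1 cannot be improved in general. If both numbers are positive, they guarantee no factor below $1$ (Theorem 3).

For $L=I$, the linearization of (2) at a solution is $(J^TJ+\lambda I)^{-1}(\lambda I-S)$. If $J^TJ$ and $S$ commute, one can annihilate the error by running $\lambda$ through the eigenvalues of $S$. This is the classical termination device for the Richardson and Peaceman–Rachford iterations [16, 13]. Without commutativity it fails already for $n=2$.

We replace it by a rank argument on palindromic products (Lemma 4). The pattern that results, known as a Zimin word, also underlies the silver stepsizes for gradient descent [2], where its role is different. Palindromic products are treated as congruences in [10]. Periodic gains that annihilate a linear system are known in control theory [12, 1], but the gains there are unconstrained, whereas $\lambda_k$ must be positive.

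Section 2 states the assumptions and Section 3 contains the auxiliary results. Section 4 proves the convergence theorems and Section 5 proves sharpness. Examples and final remarks are in Sections 6 and 7.

## 2 Assumptions

The null space and range of a matrix are denoted by $\mathcal N(\cdot)$ and $\mathcal R(\cdot)$. An inequality $A\succeq A'$ *on a subspace* refers to the restricted quadratic forms. Given $x$, we let $\bar x$ be a nearest point of $X^*$. A subscript $*$ means evaluation at $x^*$.

**Assumption 1.** The point $x^*$ is a local minimizer of $\phi$, and there is $\omega>0$ such that $\omega\operatorname{dist}(x,X^*)\le\|\nabla\phi(x)\|$ for all $x$ near $x^*$.

**Assumption 2.** $\mathcal N(J_*)\cap\mathcal N(L)=\{0\}$.

These are the error bound and completeness conditions of [9], imposed at a minimizer. Both are in force from now on. We put $q:=\operatorname{rank}H_*$ and assume $q\ge1$, since otherwise all points near $x^*$ are stationary. A subspace $V$ is *transversal at* $z\in X^*$ if $\mathbb R^n=V\oplus\mathcal N(H(z))$.

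**Definition 1.** We set
$$\rho_0:=\inf\{\rho\ge0:\ S_*\succeq-\rho J_*^TJ_*\text{ on some subspace transversal at }x^*\},$$
$$\rho_\infty:=\min\{\rho\ge0:\ S_*\preceq\rho J_*^TJ_*\text{ on }\mathcal N(L)\}.$$

Assumption 2 makes $\rho_\infty$ finite. We always have $\rho_0<1$, because $S_*+\rho J_*^TJ_*=H_*-(1-\rho)J_*^TJ_*$ is positive definite on $\mathcal R(H_*)$ for $\rho$ close to $1$.

If $H_*$ and $J_*^TJ_*$ are nonsingular, $\rho_0$ is the modulus of the most negative eigenvalue of $(J_*^TJ_*)^{-1}S_*$, or zero if there is none. The Gauss–Newton factor, by comparison, is the spectral radius of that matrix, and it can be arbitrarily large.

**Definition 2.** A number $\eta\in\,]0,1[$ is *attainable* if, for every neighborhood $U$ of $x^*$, each $x_0$ close enough to $x^*$ admits parameters $\lambda_k>0$ for which the iterates (2) stay in $U$ and
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,X^*)^{1/k}\le\eta.$$
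The *best factor* $\varrho^*$ is the infimum of the attainable numbers, or $1$ if there are none.

The parameters may depend on $x_0$, so a lower bound on $\varrho^*$ applies to every adaptive rule.

## 3 Auxiliary Results

The manifold structure in the first lemma is known [4, 14]. We include a proof because we also need the estimates.

**Lemma 1.** *Let $u(x):=(H_*^{1/2})^+\nabla\phi(x)\in\mathcal R(H_*)$. As $x\to x^*$,*
$$u(x)=H_*^{1/2}(x-\bar x)+o(\|x-\bar x\|),$$
*and $\|u(x)\|$ lies between two positive multiples of $\operatorname{dist}(x,X^*)$. Moreover, $H(z)$ is positive semidefinite of rank $q$ for all $z\in X^*$ near $x^*$.*

*Proof.* The gradient is $C^1$ and vanishes at $\bar x$, so $\nabla\phi(x)=H_*(x-\bar x)+o(\|x-\bar x\|)$. This gives the expansion of $u$ and the upper bound on $\|u\|$. It also gives $\nabla\phi(x)=H_*^{1/2}u(x)+o(\|x-\bar x\|)$, and Assumption 1 yields the lower bound.

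Hence $X^*$ coincides near $x^*$ with the zero set of the submersion $u:\mathbb R^n\to\mathcal R(H_*)$, which is a $C^1$ manifold of codimension $q$. The matrix $H(z)$ vanishes on its tangent space and, by continuity, has $q$ positive eigenvalues. ∎

Let $G(x,\lambda):=(J(x)^TJ(x)+\lambda L^TL)^{-1}$. It will be convenient to allow $\lambda=\infty$.

**Lemma 2.** *For $x$ near $x^*$, $G$ extends to $\lambda\in\,]0,\infty]$ as a $C^1$ function of $x$ and $\theta:=\lambda/(1+\lambda)$. If $J_*$ has full column rank, it extends in the same way to $[0,\infty]$. The matrix $G(x,\infty)$ is the inverse of the compression of $J(x)^TJ(x)$ to $\mathcal N(L)$, extended by zero on $\mathcal N(L)^\perp$.*

*Proof.* In an orthonormal basis adapted to $\mathcal N(L)\oplus\mathcal N(L)^\perp$, write $J^TJ=(A_{ij})$ and $L^TL=\operatorname{diag}(0,D)$. Then $D\succ0$, and $A_{11}\succ0$ near $x^*$ by Assumption 2. Thus $J^TJ+\lambda L^TL\succ0$ for $\lambda>0$. With $t=1/\lambda$,
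$$G=\begin{pmatrix}A_{11}&A_{12}\\ tA_{21}&tA_{22}+D\end{pmatrix}^{-1}\begin{pmatrix}I&0\\0&tI\end{pmatrix}.$$
The inverse also exists at $t=0$, where $G=\operatorname{diag}(A_{11}^{-1},0)$. The claim about $\lambda=0$ is immediate. ∎

One step of (2) is the map $\Phi_\lambda(x):=x-G(x,\lambda)\nabla\phi(x)$. It fixes each stationary point $z$ near $x^*$, where its derivative is $I-G(z,\lambda)H(z)$. We work with the symmetric operators
$$T_z(\lambda):=I-H(z)^{1/2}G(z,\lambda)H(z)^{1/2}\quad\text{on the $q$-dimensional space }\mathcal R(H(z)).$$

A *word* is a finite list $w=(\lambda_1,\dots,\lambda_N)$ of parameters, called its *letters*. We put
$$\Phi_w:=\Phi_{\lambda_N}\circ\dots\circ\Phi_{\lambda_1},\qquad T_z(w):=T_z(\lambda_N)\cdots T_z(\lambda_1).$$
The empty word gives the identity. By the chain rule,
$$H(z)^{1/2}D\Phi_w(z)=T_z(w)H(z)^{1/2}. \tag{3}$$

**Lemma 3.** *Let $z\in X^*$ be near $x^*$, and let $J,S,H$ be evaluated at $z$.*

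*(a) If $\rho\ge0$ and $S\preceq\rho J^TJ$ on $\mathcal N(L)$, then $T_z(\infty)\succeq-\rho I$.*

*(b) If $0\le\rho<1$ and $S\succeq-\rho J^TJ$ on a transversal subspace, there is $c\ge 0$ such that $T_z(\lambda)\preceq(\rho+c\lambda)I$ for all $\lambda\in\,]0,\infty[$.*

*(c) If $S\succeq aL^TL$ on a transversal subspace, then $T_z(a)\preceq0$. Here $a>0$, or $a=0$ and $J$ has full column rank.*

*(d) If $\mathcal N(J)\subseteq\mathcal N(H)$, then $T_z$ extends continuously to $\lambda=0$.*

*Proof.* For $p\in\mathcal R(H)$,
$$p^T(I-T_z(\lambda))p=\max_y\big\{2p^TH^{1/2}y-\|Jy\|^2-\lambda\|Ly\|^2\big\}. \tag{4}$$
For $\lambda=\infty$, the last term is dropped and $y$ is restricted to $\mathcal N(L)$.

(a) On $\mathcal N(L)$ we have $\|Jy\|^2\ge\|H^{1/2}y\|^2/(1+\rho)$. Hence (4) is at most $(1+\rho)\|p\|^2$.

(b) The matrix $H^{1/2}$ maps the transversal subspace $V$ bijectively onto $\mathcal R(H)$. So $p=H^{1/2}v$ with $v\in V$ and $\|Lv\|^2\le c\|p\|^2$, where $c$ does not depend on $p$. The hypothesis reads $(1-\rho)\|Jv\|^2\le\|p\|^2$. Taking $y=(1-\rho)v$ shows that (4) is at least $(1-\rho-c\lambda)\|p\|^2$.

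(c) Write $p=H^{1/2}v$ as in (b) and take $y=v$. Since $\|Jv\|^2+a\|Lv\|^2\le\|p\|^2$, the value (4) is at least $\|p\|^2$.

(d) The value (4) increases as $\lambda\downarrow0$. It remains bounded because $H^{1/2}p\in\mathcal R(H)\subseteq\mathcal R(J^T)$. ∎

The next lemma is the main tool. Given numbers $\mu_1,\mu_2,\dots$, define palindromic words by
$$w_0:=\emptyset,\qquad w_j:=(w_{j-1},\mu_j,w_{j-1}). \tag{5}$$
The word $w_j$ has length $2^j-1$. For instance, $w_3=(\mu_1,\mu_2,\mu_1,\mu_3,\mu_1,\mu_2,\mu_1)$.

**Lemma 4.** *Let $T$ be a continuous map from an interval $\Lambda\subseteq[0,\infty]$ to the symmetric operators on a $q$-dimensional Euclidean space. Suppose that $T(b)\succeq0$ for some $b\in\Lambda$.*

*(a) If $T(a)\preceq0$ for some $a\in\Lambda$, there are $\mu_1,\dots,\mu_q$ between $a$ and $b$ such that $T(w_q)=0$.*

*(b) Let $\kappa(\lambda)$ be the maximum of $0$ and the largest eigenvalue of $T(\lambda)$. There is a word $w$ with letters in $\Lambda$ such that*
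$$\|T(\lambda)^kT(w)\|\le\kappa(\lambda)^k\|T(w)\|\qquad\text{for all }\lambda\in\Lambda,\ k\ge1.$$

*Proof.* (a) Suppose that $\mu_1,\dots,\mu_{j-1}$ have been chosen. The product $P=T(w_{j-1})$ is symmetric, because $w_{j-1}$ is a palindrome. If $P=0$, choose $\mu_j=a$.

Otherwise, let the columns of $Q$ be an orthonormal basis of $\mathcal R(P)$. The smallest eigenvalue of $Q^TT(\lambda)Q$ is continuous in $\lambda$, nonpositive at $a$ and nonnegative at $b$. Let $\mu_j$ be a point between $a$ and $b$ where it vanishes. Then
$$T(w_j)=PT(\mu_j)P=PQ\,\big(Q^TT(\mu_j)Q\big)\,Q^TP$$
has smaller rank than $P$. After $q$ stages the rank is zero.

(b) Among all words, choose $w$ so that $P=T(w)$ has the least rank. Put $W=\mathcal R(P)$. We may assume $W\ne\{0\}$.

Let $k$ be odd. The matrix $P^T$ is the product of the reversed word, so $P^TT(\lambda)^kP$ is also the product of a word. Its rank is therefore at least $\dim W$. This means that the form $v\mapsto v^TT(\lambda)^kv$ is nondegenerate on $W$ for every $\lambda\in\Lambda$. The form is positive semidefinite at $\lambda=b$, and $\Lambda$ is connected. Hence it is positive definite on $W$ for every $\lambda\in\Lambda$.

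Now suppose that some $v\in W$ has a nonzero component $v_t$ in the eigenspace of an eigenvalue $t<-\kappa(\lambda)$ of $T(\lambda)$. For large odd $k$,
$$v^TT(\lambda)^kv\le t^k\|v_t\|^2+\kappa(\lambda)^k\|v\|^2<0,$$
which is a contradiction. So $W$ lies in the span of the eigenvectors with eigenvalues in $[-\kappa(\lambda),\kappa(\lambda)]$, and the estimate follows. ∎

**Remark 1.** Repetitions are needed in general. Take $L=I$, $n=2$ and $S_*\succ0$ with distinct eigenvalues, and write $T=T_{x^*}$. Then
$$\mathcal N(T(\lambda))=H_*^{1/2}\mathcal N(\lambda I-S_*).$$
If $T(\lambda)T(\mu)=0$, both factors have rank one and their null spaces are orthogonal. The two eigenvectors of $S_*$ are then $H_*$-orthogonal, so $J_*^TJ_*$ commutes with $S_*$. Outside that case, the length $3$ in Lemma 4(a) is optimal.

## 4 Local convergence

### 4.1 Linear convergence

In this subsection $T=T_{x^*}$. We first pass from products of matrices to the nonlinear iteration.

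**Lemma 5.** *Let $w$ be a word of length $N$ with letters in $]0,\infty[$, and suppose that $\|T(w)\|<\eta^N$ with $\eta\in\,]0,1[$. Let $\{\lambda_k\}$ repeat $w$ periodically. There are $\varepsilon,C>0$ such that, for every $x_0\in B(x^*,\varepsilon)$, the iterates converge to a point of $X^*$ and*
$$\operatorname{dist}(x_k,X^*)\le C\eta^k\operatorname{dist}(x_0,X^*),\qquad\|x_k-x_0\|\le C\operatorname{dist}(x_0,X^*). \tag{6}$$

*Proof.* The map $u\circ\Phi_w$ is $C^1$ near $x^*$ and vanishes at the stationary points there. By (3), its derivative at $x^*$ is $T(w)H_*^{1/2}$. Lemma 1 then gives
$$u(\Phi_w(x))=T(w)H_*^{1/2}(x-\bar x)+o(\|x-\bar x\|)=T(w)u(x)+o(\|u(x)\|).$$
Hence $\|u(\Phi_w(x))\|\le\eta^N\|u(x)\|$ on some ball $B(x^*,\delta)$.

The maps $\Phi_\lambda$ are locally Lipschitz and fix $\bar x$. After reducing $\delta$, the $N$ iterates that follow any $x\in B(x^*,\delta)$ therefore lie within $c\|u(x)\|$ of both $\bar x$ and $x$, for a constant $c$.

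As long as the points $x_{jN}$ stay in the ball, the total displacement is at most $c\|u(x_0)\|/(1-\eta^N)$. For small $\varepsilon<\delta/2$ this is below $\delta/2$, so by induction they never leave it. The sequence is then Cauchy, and (6) follows from Lemma 1. ∎

**Theorem 1.** *Let $\rho:=\max\{\rho_0,\rho_\infty\}<1$, and suppose that one of the following holds:*

*(a) $\rho_\infty=0$;*

*(b) $\rho_0=0$ and $\mathcal N(J_*)\subseteq\mathcal N(H_*)$;*

*(c) $S_*$ has $q$ positive eigenvalues.*

*Then, for every $\eta\in\,]\rho,1[$, there is a periodic sequence of positive parameters for which the conclusions of Lemma 5 hold. In particular, $\varrho^*\le\rho$.*

*Proof.* Fix $\eta'\in\,]\rho,\eta[$. We first find a word $w$ and a letter $\lambda$ such that
$$\|T(\lambda)^kT(w)\|\le(\eta')^k\|T(w)\|\quad\text{for all }k\ge1. \tag{7}$$

In case (a), Lemma 3(a) gives $T(\infty)\succeq0$, and Lemma 3(b) gives $T(\lambda)\preceq\eta'I$ for some small $\lambda>0$. Lemma 4(b) with $\Lambda=\,]0,\infty]$ yields (7).

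In case (b), Lemma 3(b) and (d) show that $T$ is continuous on $\Lambda=[0,\infty]$ with $T(0)\preceq0$.

In case (c), $S_*$ is positive definite on a $q$-dimensional subspace. So is $H_*$, and the subspace is therefore transversal. Lemma 3(c) gives $T(a)\preceq0$ for some small $a>0$, and we take $\Lambda=\,]0,\infty]$.

In both of these cases we apply Lemma 4(b) to $-T$, which changes products only by a sign. Since $-T(\infty)\preceq\rho_\infty I$ by Lemma 3(a), we obtain (7) with $\lambda=\infty$.

Finally, append $k$ copies of $\lambda$ to $w$. For large $k$, (7) shows that the new word, of length $N$, has a product of norm less than $\eta^N$. By continuity, this strict inequality survives when the letters $0$ and $\infty$ are replaced by suitable numbers in $]0,\infty[$. Lemma 5 now applies. ∎

**Remark 2.** For LMM, case (a) holds at every minimizer that satisfies the error bound. Constant parameters can be much slower. If $J_*^TJ_*=I$ and $S_*=\operatorname{diag}(0,M)$ with $M>0$, the best constant parameter gives the factor
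$$\min_{\lambda>0}\frac{\max\{\lambda,|M-\lambda|\}}{1+\lambda}=\frac M{M+2},$$
whereas $\varrho^*=0$.

**Remark 3.** The null space condition in (b) cannot simply be dropped. Let $0<s<1$, $L=[0\ \ 1]$ and
$$F(x)=\big(x_1,\ 1+\tfrac12(sx_1+x_2)^2\big).$$
At $x^*=0$ we have $\rho_0=0$ and $\rho_\infty=s^2$. However, $\det T(\lambda)=-s^2$ for every $\lambda>0$, so no periodic sequence satisfies (6) with $\eta<s$.

### 4.2 Multi-step quadratic convergence

**Theorem 2.** *Suppose that the second derivatives of $F$ are Lipschitz near $x^*$. Let $a\ge0$, with $a>0$ unless $J_*$ has full column rank. Assume that every $z\in X^*$ near $x^*$ satisfies*
$$S(z)\succeq aL^TL\ \text{ on a subspace transversal at }z,\qquad S(z)\preceq0\ \text{ on }\mathcal N(L). \tag{8}$$
*Let $N=2^q-1$. There are $\varepsilon,C>0$ such that, for every $x_0\in B(x^*,\varepsilon)$, positive parameters can be chosen in blocks of the form $w_q$ so that $\{x_k\}$ converges to a point of $X^*$ and*
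$$\operatorname{dist}(x_{(j+1)N},X^*)\le C\operatorname{dist}(x_{jN},X^*)^2\qquad\text{for all }j\ge0. \tag{9}$$
*If $q=n$ and $a>0$, one fixed block serves for all $j$ and all $x_0$.*

*Proof.* By Lemma 2, $G$ is Lipschitz in $(x,\theta)$ for $x$ near $x^*$ and $\lambda\in[a,\infty]$. Also, $\nabla\phi(x)=H(z)(x-z)+O(\|x-z\|^2)$ for $z\in X^*$. Hence
$$\Phi_{\tilde\lambda}(x)-z=D\Phi_\lambda(z)(x-z)+O\big(\|x-z\|^2+|\tilde\theta-\theta|\,\|x-z\|\big), \tag{10}$$
where $\theta$ and $\tilde\theta$ correspond to $\lambda$ and $\tilde\lambda$. This holds uniformly for $\lambda,\tilde\lambda\in[a,\infty]$ and for $x$ and $z\in X^*$ near $x^*$. The matrices $D\Phi_\lambda(z)$ are uniformly bounded there.

Let $x\notin X^*$ be the first point of a block. Put $z=\bar x$ and $\tau=\|\nabla\phi(x)\|$, so that $\tau=O(\|x-z\|)$. By (8) and Lemma 3(a),(c),
$$T_z(a)\preceq0\preceq T_z(\infty).$$
Lemma 4(a) gives a word $w$ of the form $w_q$, with letters in $[a,\infty]$, such that $T_z(w)=0$.

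Let $\tilde w$ be obtained by projecting each letter of $w$ onto the interval
$$I_\tau:=[\max\{a,\tau\},\,1/\tau],$$
which is nonempty for $x$ near $x^*$. The projection changes each $\theta$ by at most $\tau$. We use $\tilde w$ as the block of parameters.

Apply (10) $N$ times. All iterates of the block lie within $O(\|x-z\|)$ of $z$, and
$$\Phi_{\tilde w}(x)-z=D\Phi_w(z)(x-z)+O(\|x-z\|^2).$$
By (3), $H(z)D\Phi_w(z)=0$. Therefore
$$\nabla\phi(\Phi_{\tilde w}(x))=H(z)\big(\Phi_{\tilde w}(x)-z\big)+O(\|x-z\|^2)=O(\|x-z\|^2).$$
Assumption 1 now gives (9) for this block. Near $x^*$, each block thus at least halves the distance to $X^*$, and moves the iterate by at most a constant times that distance. The last paragraph of the proof of Lemma 5 shows that the iterates stay near $x^*$ and converge.

If $q=n$, then $z=x^*$ for every block. Condition (8) says that $S_*\succeq aL^TL\succeq0$ and that $v^TS_*v=0$ on $\mathcal N(L)$. Hence $S_*$ vanishes on $\mathcal N(L)$, and $S_*\preceq bL^TL$ for some finite $b\ge a$. It follows that $G(x^*,b)\preceq H_*^{-1}$, that is, $T_{x^*}(b)\succeq0$. The letters can then be chosen once and for all in $[a,b]$, and for $a>0$ no projection is needed. ∎

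Within a block, the distance to $X^*$ grows by at most a constant factor. So the whole sequence of distances converges R-superlinearly, with order at least $2^{1/N}$.

**Corollary 1.** *Suppose that the second derivatives of $F$ are Lipschitz near $x^*$, that $S_*$ has $q$ positive eigenvalues, and that $F$ is affine on each translate of $\mathcal N(L)$. Then Theorem 2 applies with some $a>0$. In particular, if $S_*\succ0$, then LMM converges $(2^n-1)$-step quadratically with a periodic sequence that takes at most $n$ positive values.*

*Proof.* Let $S_*$ be positive definite on a $q$-dimensional subspace $V$. For some $a>0$ and all $z\in X^*$ near $x^*$, we have $S(z)\succ aL^TL$ on $V$. Then $H(z)\succ0$ on $V$, so $V$ is transversal at $z$ by Lemma 1. The affinity of $F$ gives $v^TS(z)v=0$ for $v\in\mathcal N(L)$. If $S_*\succ0$ and $L=I$, then $q=n$ and $\mathcal N(L)=\{0\}$. ∎

**Remark 4.** The proof uses $S(\bar x)$ to select the letters, but (9) can also be reached from values of $F$ and $J$ only. At the start of each block, choose $w\in I_\tau^N$ to minimize $\|\nabla\phi(\Phi_w(x))\|$. This word does at least as well as $\tilde w$, and (10) bounds the intermediate iterates for any word in $I_\tau^N$. The rule is an idealization, like an exact line search, and we do not propose it for computation.

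## 5 Sharpness of the rates

The lower bounds use problems on which (2) is exactly linear, so that no rule can profit from higher-order terms.

**Lemma 6.** *Let $S$ be symmetric with $I+S\succ0$. There is a smooth $F:\mathbb R^n\to\mathbb R^{2n}$ such that $J(x)^TJ(x)=I$ and $\nabla\phi(x)=(I+S)x$ near $0$. For every $L$, the point $x^*=0$ satisfies Assumptions 1 and 2, we have $S_*=S$, and near $0$ the iteration (2) is*
$$x_{k+1}=(I+\lambda_kL^TL)^{-1}(\lambda_kL^TL-S)x_k. \tag{11}$$

*Proof.* For $h>0$ and small $|t|$, define
$$r(t)=\sqrt{1+ht^2},\qquad\psi(t)=\int_0^t\frac{\sqrt{1-r'(s)^2}}{r(s)}\,ds,\qquad c_h(t)=r(t)\big(\cos\psi(t),\sin\psi(t)\big).$$
This curve is smooth near $0$ because $r'(0)=0$. It satisfies $\|c_h'(t)\|=1$ and $\|c_h(t)\|^2=1+ht^2$.

Write $I+S=Q\operatorname{diag}(h_i)Q^T$ with $Q$ orthogonal. Near $0$, let $F(x)$ consist of the $n$ blocks $c_{h_i}((Q^Tx)_i)$, and extend it by a smooth cutoff. Then $J^TJ=I$ and $2\phi(x)=n+x^T(I+S)x$ near $0$. The remaining claims follow. ∎

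**Theorem 3.** *Let $r_0\in[0,1[$ and $r_\infty\ge0$. Consider all $(F,L,x^*)$ that satisfy Assumptions 1 and 2, with $J_*$ of full column rank, $\rho_0=r_0$ and $\rho_\infty=r_\infty$. Over this class,*
$$\sup\varrho^*=\begin{cases}\min\{1,\max\{r_0,r_\infty\}\}&\text{if }r_0r_\infty=0,\\[2pt] 1&\text{if }r_0r_\infty>0.\end{cases}$$
*If $r_\infty=0$, the supremum is attained with $L=I$.*

*Proof.* The upper bounds follow from Theorem 1(a),(b) and from $\varrho^*\le1$.

For the lower bounds, first apply Lemma 6 with $S=\operatorname{diag}(-r_0,r_\infty)$ and $L=[1\ \ 0]$. This problem is in the class. Each step (11) multiplies the first coordinate by $(\lambda_k+r_0)/(\lambda_k+1)\ge r_0$ and the second by $-r_\infty$. Hence
$$\varrho^*\ge\min\{1,\max\{r_0,r_\infty\}\}.$$
If $r_\infty=0$, we may delete the second variable, which leaves $L=I$.

It remains to treat $0<r_0,r_\infty<1$. Fix an integer $\ell\ge1$ and put $M=2r_0^{-\ell-1}$. Since $-r_0<r_\infty<M$, there is a symmetric $2\times2$ matrix $S_1$ with eigenvalues $-r_0$ and $M$ whose $(1,1)$ entry is $r_\infty$. Apply Lemma 6 with
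$$x=(y,y',\xi)\in\mathbb R^2\times\mathbb R^2\times\mathbb R,\qquad S=\operatorname{diag}(S_1,S_1,-r_0),\qquad Lx=(y_2,y_2',\sqrt\ell\,\xi).$$
Again $\rho_0=r_0$ and $\rho_\infty=r_\infty$.

A step with parameter $\lambda$ multiplies $y$ and $y'$ by the same matrix, whose determinant is $-(r_0M+\lambda r_\infty)/(1+\lambda)$. It multiplies $\xi$ by $(\ell\lambda+r_0)/(\ell\lambda+1)$. So the quantity $\Psi(x):=|\det(y,y')|\,|\xi|^\ell$ is multiplied by
$$g(\lambda)=\frac{r_0M+\lambda r_\infty}{1+\lambda}\left(\frac{\ell\lambda+r_0}{\ell\lambda+1}\right)^{\ell}.$$

For $\lambda\le1$ we have $g(\lambda)\ge\frac12r_0M\,r_0^\ell=1$. For $\lambda\ge1$, since $r_0M\ge r_\infty$, we have
$$g(\lambda)\ge r_\infty\left(\frac{\ell}{\ell+1}\right)^\ell\ge\frac{r_\infty}e.$$
Consequently, as long as the iterates stay near $0$, and whatever the parameters,
$$\|x_k\|^{\ell+2}\ge\Psi(x_k)\ge(r_\infty/e)^k\,\Psi(x_0).$$
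Since $\Psi(x_0)>0$ for almost every $x_0$, we get $\varrho^*\ge(r_\infty/e)^{1/(\ell+2)}$. This bound tends to $1$ as $\ell\to\infty$. ∎

The jump to $1$ when both numbers are positive occurs only with singular scaling, because $\rho_\infty=0$ whenever $L^TL$ is nonsingular.

## 6 Illustrative examples

**Example 1.** (Large residual, $L=I$) The Brown–Dennis problem [11] is a standard large residual test, with
$$F_i(x)=(x_1+t_ix_2-e^{t_i})^2+(x_3+x_4\sin t_i-\cos t_i)^2,\qquad t_i=i/5,\quad i=1,\dots,20.$$
Each $F_i$ is nonnegative and convex. At any $x$, at most two of them vanish, because a line meets the graph of $e^t$ at most twice. The $t_i$ are distinct, and so are the $\sin t_i$. Thus the sum of any two of the Hessians $\nabla^2F_i$ is positive definite, and $S(x)\succ0$ everywhere.

The superlinear results of [3, 9] do not apply, since $S_*\ne0$. By Corollary 1, a $15$-periodic sequence with at most four values makes LMM locally $15$-step quadratically convergent.

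**Example 2.** (Nonisolated minimizers) In [9, Example 3], the residual function
$$F(x)=\big(\tfrac19\cos x_1-x_2\sin x_1,\ \ \tfrac19\sin x_1+x_2\cos x_1\big)$$
from [3] is used with $L=[1\ \ 0]$ to illustrate linear convergence, with a ratio of about $0.1$. Here $X^*=\{x_2=0\}$ and $q=1$. We have $\nabla\phi(x)=(0,x_2)^T$ and
$$J(x)^TJ(x)=\begin{pmatrix}x_2^2+\frac1{81}&\frac19\\[2pt] \frac19&1\end{pmatrix}.$$
On $X^*$, the form $S$ vanishes on $\mathcal N(L)$, which is transversal. So (8) holds for every $a>0$, and Theorem 2 applies with $N=1$. Indeed, one step of (2) gives
$$x_2^+=-\frac{x_2}{81(x_2^2+\lambda)}.$$
The choice $\lambda_k=1/\|\nabla\phi(x_k)\|$ therefore yields
$$\operatorname{dist}(x_{k+1},X^*)\le\tfrac1{81}\operatorname{dist}(x_k,X^*)^2.$$
The convergence becomes quadratic when the parameter tends to infinity.

**Example 3.** (No constant parameter works) Let $F(x)=(x_1,\ 1+x_1^2+x_1x_2+x_2^2)$ and $L=[0\ \ 1]$. At the minimizer $x^*=0$ we have $\rho_\infty=2$ and
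$$R(\lambda):=D\Phi_\lambda(0)=\begin{pmatrix}-2&-1\\-1/\lambda&1-2/\lambda\end{pmatrix}.$$
Since $\det(R(\lambda)+2I)=-1/\lambda<0$, this matrix has an eigenvalue below $-2$. So $x^*$ is unstable for every constant parameter.

Now take $w=(\frac32,\frac1{10},15,\frac1{10},\frac32)$. The range of $R(\frac32)$ is spanned by $(3,1)^T$, and its null space by $(1,-2)^T$. The three middle letters act on lines through the origin as follows:
$$(3,1)\ \mapsto\ (1,7)\ \mapsto\ (3,-2)\ \mapsto\ (1,-2).$$
Hence $D\Phi_w(0)=0$, and the periodic repetition of $w$ converges $5$-step quadratically near $x^*$. Individual problems can thus be much better than the worst case of Theorem 3.

## 7 Final remarks

We have determined the best local factor that the pure LMMSS can guarantee in terms of $\rho_0$ and $\rho_\infty$. The positive part of $S$, which can make Gauss–Newton diverge from a minimizer, is removed by the parameters provided that $S$ is nonpositive on $\mathcal N(L)$. In particular, $S=0$ on the solution set is not necessary for superlinear convergence.

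These results describe what the iteration can do, and they do not yet give a practical algorithm. The parameters come from second-order information or from the search in Remark 4. The period in Theorem 2 is exponential in $q$, and we have no explicit bound for the period in Theorem 1. We do not know whether a period polynomial in $q$ always suffices. Nor do we have a formula for $\varrho^*$ on an individual problem, which by Example 3 must involve more than $\rho_0$ and $\rho_\infty$.
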